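\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\med}{med}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\title{Limits of performance in setpoint tracking\\ using neural network controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine which responses to piecewise constant references are possible for controllers that measure only the tracking error. We consider a known, square, discrete-time linear plant that is stabilizable and detectable, has no zero at one, and starts at rest. The reference changes at most $p$ times in any $\tau$ consecutive samples. We give a necessary and sufficient condition under which globally stabilizing ReLU controllers reproduce every offset-free response of a linear two-degree-of-freedom design, so that the limitations caused by unstable poles disappear. For almost all unstable plants, the condition is $p<\tau$. If the loop must also be incrementally stable, as the usual global linear matrix inequality certificate implies, it becomes $2p<\tau$. Three neurons per output suffice if each setpoint is held for three samples per unstable pole. Next, we impose a coprime-factor robustness margin, measured by an $\ell_2$-gain and smaller than the largest possible one. We derive convex inequalities that the responses of all causal controllers obey. Under the condition above, ReLU controllers attain every two-degree-of-freedom response that obeys them, with an arbitrarily small loss of margin. For single-output plants, this reduces the optimization of the step response over all nonlinear controllers to a convex program.
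\end{abstract}

\section{Introduction}
Stability of feedback loops with neural network (NN) controllers can be certified by linear matrix inequalities (LMIs) that use the slope bounds of the activation functions \citep{fazlyab,yin}. \citet{pauli} brought this analysis to offset-free tracking of piecewise constant references. They single out feedback of the tracking error as an important case, and they motivate the NN by its flexibility in comparison with a linear controller. A stability certificate, however, does not tell what this flexibility is worth. For a linear plant, there is reason for doubt, since nonlinear control does not lower the optimal $\ell_2$-gain \citep{khargonekar}. There is also room for improvement. Under linear error feedback, a real pole larger than one forces overshoot, and unstable poles can raise the least tracking error \citep{middleton,chenqiu}. A two-degree-of-freedom controller avoids these limitations, but it needs the reference as a separate signal. This signal is unavailable if the sensor measures a relative position or if the jumps come from an output disturbance.

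Several works show that nonlinear controllers can overcome such limitations, using reset elements \citep{beker,zhao}, variable gains \citep{hunnekens}, or hybrid integrators \citep{eijnden}. They treat particular plants or plant classes with a particular controller structure. Recently, \citet{calafiore} separated NN controllers from linear ones in a problem with input constraints. For linear controllers, the limits of performance follow from convex optimization \citep{boyd}. To our knowledge, the corresponding limits for nonlinear setpoint tracking were not known, with or without a robustness requirement.

In this paper, we derive these limits for square discrete-time plants that are stabilizable, detectable, and free of zeros at one. We prove three theorems about the nominal response from rest. The first states exactly when error feedback can reproduce all linear two-degree-of-freedom responses. For almost all unstable plants, it is enough that the reference repeats its previous value once in every window of fixed length. Controllers that pass the global LMI test of \citet{pauli} can do so if and only if the reference changes at fewer than half of the samples in each window. Otherwise, they reproduce no such response that linear error feedback could not. The second theorem shows that three neurons per output suffice for any of our plants if each setpoint is held for three samples per unstable pole. The third gives the trade-off between the response and a small-gain robustness margin. Its bound holds for all causal controllers, including reset and time-varying ones, and NN controllers approach it under the condition of the first theorem.

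We build on several known ideas. We place the NN in the Youla parameter, as \citet{wang} do. The factor two in the threshold is the one from sparse recovery \citep{donoho}, which has been applied to linear systems with sparse attacks and sparse inputs \citep{fawzi,sefati}. Medians of linear filters go back to \citet{heinonen}. The third theorem uses an energy budget, as in \citet{hannaford} and \citet{chenscherer}, and an average over time shifts, as \citet{shamma} do for linear controllers.

Section~\ref{sec:setting} introduces the setup and the tools. Section~\ref{sec:analysis} contains the three theorems and their consequences for step responses. We work out a first-order plant in Section~\ref{sec:example} and conclude in Section~\ref{sec:conclusion}.

\section{Setpoint tracking with error feedback}\label{sec:setting}
In this section, we describe the plant, the references, and the controllers. Unless stated otherwise, systems start at rest and signals vanish for $k<0$. We write $q^{-1}$ for the unit delay, $|\cdot|$ for the Euclidean norm, $|a|_X^2=a^\top Xa$, and $\|\cdot\|$ for the $\ell_2$-norm. A \emph{stable filter} is a causal, finite-dimensional, linear time-invariant system with a Schur state matrix.

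\subsection{Problem setting}
The plant and the tracking error are
\[
\text{G:}\qquad x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad e_k=r_k-y_k,
\]
with $u_k,y_k,r_k\in\R^{n_r}$. Our standing assumptions are that $(A,B)$ is stabilizable, that $(A,C)$ is detectable and, as in \citet{pauli}, that
\[
A_a=\begin{bmatrix}A-I&B\\ C&0\end{bmatrix}
\]
is nonsingular. Each setpoint $r$ then has a unique steady state $(x_*(r),u_*(r))$.

We describe the reference by its jumps $s_k=r_k-r_{k-1}$. For a given window length $\tau\geq1$, let $\cS_j$ be the set of sequences with at most $j$ nonzero terms among any $\tau$ consecutive ones. We consider references with $s\in\cS_p$, where $1\le p\le\tau$. For $p=1$, these are the piecewise constant references with dwell time $\tau$. Neither the times nor the sizes of the jumps are known to the controller.

Let $\tilde u_k=u_k-u_{k-1}$, so that an integrator precedes the plant. The deviation $\tilde x_k=(x_k-x_*(r_k),\,u_{k-1}-u_*(r_k))$ from the steady state satisfies
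\begin{equation}\label{eq:aug}
\tilde x_{k+1}=\tilde A\tilde x_k+\tilde B\tilde u_k+Es_{k+1},\qquad e_k=\tilde C\tilde x_k,
\end{equation}
\[
\tilde A=\begin{bmatrix}A&B\\0&I\end{bmatrix},\quad
\tilde B=\begin{bmatrix}B\\I\end{bmatrix},\quad
\tilde C=\begin{bmatrix}-C&0\end{bmatrix},\quad
E=-A_a^{-1}\begin{bmatrix}0\\I\end{bmatrix}.
\]
By the Hautus test, $(\tilde A,\tilde B)$ is stabilizable and $(\tilde A,\tilde C)$ is detectable. With $Y=\begin{bmatrix}A-I&B\end{bmatrix}$, we have
\begin{equation}\label{eq:ids}
Y\tilde A=AY,\qquad YE=0,\qquad \tilde C\tilde A=\tilde C-CY,\qquad \tilde CE=I.
\end{equation}

A \emph{controller} is any rule that determines $\tilde u_k$ from $e_0,\dots,e_k$. It may be discontinuous and time-varying. We collect its signals in $z=(e,\tilde u)$. A \emph{target} is a stable filter $T:s\mapsto z$ whose outputs satisfy the plant equation $(1-q^{-1})e+G\tilde u=s$, where $G=C(qI-A)^{-1}B$. Targets are exactly the responses of stabilizing, offset-free linear controllers that measure $r$ and $y$ separately \citep{vidyasagar}. A controller \emph{realizes} $T$ on $\cS_p$ if the closed loop satisfies $z=Ts$ for all $s\in\cS_p$.

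\subsection{Residual and robustness}
Fix $L$ and an invertible $D$ such that $A_L=\tilde A-LD^{-1}\tilde C$ is Schur. The observer
\begin{equation}\label{eq:obs}
\hat x_{k+1}=\tilde A\hat x_k+\tilde B\tilde u_k+L\rho_k,\qquad e_k=\tilde C\hat x_k+D\rho_k
\end{equation}
defines $\hat x$ and the residual $\rho$ as outputs of a stable filter with input $z$. For every controller, $\check x=\tilde x-\hat x$ obeys
\begin{equation}\label{eq:err}
\check x_{k+1}=A_L\check x_k+Es_{k+1},\qquad \rho_k=D^{-1}\tilde C\check x_k .
\end{equation}
Hence $\rho=\Phi s$, where the stable filter $\Phi$ has the impulse response $\Phi_j=D^{-1}\tilde CA_L^jE$. Since $\Phi_0=D^{-1}$, it has a causal inverse, which need not be stable.

We can also read \eqref{eq:obs} as a model of the plant with a disturbance $\rho$. Closing this loop with a controller gives a causal map $\rho\mapsto z$, whose value at $\Phi s$ is the response to the reference. The \emph{gain} of the controller is the least $\gamma$ such that $\|z\|\le\gamma\|\rho\|$ for all $\rho\in\ell_2$. Its \emph{incremental gain} is the least $\gamma$ such that $\|z-z'\|\le\gamma\|\rho-\rho'\|$ for all $\rho,\rho'\in\ell_2$. By causality, both bounds extend to arbitrary signals on every finite horizon.

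The filter $z\mapsto\rho$ is a left coprime factorization of the plant with its integrator. Thus $1/\gamma$ is the margin that the small-gain theorem guarantees against perturbations of the factors. For normalized factors, it is the margin of \citet{glover}. A finite gain also implies offset-free tracking, because $\Phi s\in\ell_2$ if there are finitely many jumps.

\subsection{Neural network controllers}
A \emph{network} is a finite interconnection, without algebraic loops, of stable filters and bias-free neurons $w=\relu(v)=\max(v,0)$. It is \emph{feedforward} if the interconnection has no cycle. Feedforward networks can form absolute values, minima, maxima, and the entrywise saturation at a level $b\geq0$,
\[
\sat(a;b)=\relu(a+b)-\relu(a-b)-b .
\]
Fix $F$ such that $\tilde A+\tilde BF$ is Schur. An \emph{NN controller} consists of the observer \eqref{eq:obs} and
\begin{equation}\label{eq:ctrl}
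\text{K:}\qquad u_k=u_{k-1}+\tilde u_k,\qquad \tilde u=F\hat x+\mu,\qquad \mu=\kappa(\rho),
\end{equation}
where $\kappa$ is a network. We call it \emph{linear} if $\kappa$ is a stable filter. By the Youla parametrization, this covers all finite-dimensional linear time-invariant controllers that stabilize \eqref{eq:aug}. We call an NN controller \emph{stabilizing} if, for every constant reference, the steady state of the whole loop is globally exponentially stable.

Under \eqref{eq:ctrl}, $z$ is the output of a stable filter with input $(\rho,\mu)$. Conversely, for any controller, $\mu=\tilde u-F\hat x$ is the output of a stable filter with input $z$. Therefore, targets $z=Ts$ correspond one-to-one to stable filters $\mu=Hs$, and \eqref{eq:ctrl} realizes $T$ on $\cS_p$ if and only if
\begin{equation}\label{eq:match}
\kappa(\Phi s)=Hs\qquad\text{for all }s\in\cS_p .
\end{equation}

For a constant reference, the loop takes the form $\chi_{k+1}=\mathcal A\chi_k+\mathcal Bw_k$, $v_k=\mathcal C\chi_k+\mathcal Dw_k$, $w_k=\relu(v_k)$, where $\chi$ collects all states. The global test of \citet[Theorem~1]{pauli}, written for this interconnection with slope bounds $[0,1]$, asks for $P\succ0$ and a diagonal $\Lambda\succeq0$ with
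\begin{equation}\label{eq:lmi}
|\mathcal A\chi+\mathcal Bw|_P^2-|\chi|_P^2+2w^\top\Lambda(\mathcal C\chi+\mathcal Dw-w)<0\qquad\text{for all }(\chi,w)\neq0 .
\end{equation}

\begin{lemma}\label{lem:lmi}
If \eqref{eq:lmi} is feasible, then the NN controller is stabilizing and has finite gain and finite incremental gain. If $\kappa$ is feedforward, then \eqref{eq:lmi} is feasible.
\end{lemma}
\begin{proof}
The difference of two trajectories satisfies $\delta w^\top\Lambda(\delta v-\delta w)\geq0$. The disturbance enters the loop linearly and \eqref{eq:lmi} is strict. Hence, for some $c,\epsilon>0$,
\[
|\delta\chi_{k+1}|_P^2-|\delta\chi_k|_P^2\le-\epsilon\big(|\delta\chi_k|^2+|\delta w_k|^2\big)+c|\delta\rho_k|^2 .
\]
Since zero is a trajectory, this proves the first claim.

Let $\kappa$ be feedforward. The linear part of the loop is a cascade of \eqref{eq:err}, the filters of $\kappa$, and a system with state matrix $\tilde A+\tilde BF$, so $\mathcal A$ is Schur. As $\rho$ does not depend on $w$, we can order the neurons such that the transfer matrix $\mathcal G$ from $w$ to $v$ is strictly lower triangular. For $\Lambda=\operatorname{diag}(\theta^2,\theta^4,\dots)$ and small $\theta>0$, the $H_\infty$-norm of $\Lambda^{1/2}\mathcal G\Lambda^{-1/2}$ is less than one. The bounded real lemma yields $P\succ0$ such that \eqref{eq:lmi} holds with its last term replaced by $|v|_\Lambda^2-|w|_\Lambda^2$. This suffices, because $2w^\top\Lambda(v-w)\le|v|_\Lambda^2-|w|_\Lambda^2$.
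\end{proof}

\subsection{Unstable free responses}
Choose coordinates with $A=\operatorname{diag}(A_+,A_-)$ and $C=\begin{bmatrix}C_+&C_-\end{bmatrix}$, where $A_-$ is Schur and all eigenvalues of $A_+\in\R^{n_+\times n_+}$ have modulus at least one. The pair $(A_+,C_+)$ is observable. Our results depend on the following condition.
\begin{itemize}
\item[$(\mathrm C_j)$] There is no $\eta\neq0$ for which the sequence $(C_+A_+^k\eta)_{k\geq0}$ belongs to $\cS_j$.
\end{itemize}
It is vacuous for stable plants. We call the plant \emph{nondegenerate} if no quotient of two distinct eigenvalues of $A_+$ is a root of unity. This holds for almost all $A$.

\begin{lemma}\label{lem:cond}
Condition $(\mathrm C_j)$ holds whenever $\tau>jn_+$. For a nondegenerate plant with $n_+\geq1$, it holds if and only if $j<\tau$.
\end{lemma}
\begin{proof}
Let $\eta\neq0$. Since $A_+$ is invertible and $(A_+,C_+)$ is observable, $C_+A_+^k\eta$ never vanishes $n_+$ times in a row. Thus $j+1$ successive nonzero terms fit into $jn_+ +1$ samples, which proves the first claim. By the Skolem--Mahler--Lech theorem \citep{everest}, a nonzero linear recurrence sequence has finitely many zeros if its characteristic roots are nonzero and no quotient of two distinct ones is a root of unity. For a nondegenerate plant, some window therefore contains $\tau$ nonzero terms. Finally, $\cS_j$ contains every sequence if $j\geq\tau$.
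\end{proof}

Choose $L_+$ such that $A_+-L_+C_+$ is nilpotent, and define the filter $\Phi_+:s\mapsto\sigma$ by
\begin{equation}\label{eq:fir}
\eta_{k+1}=A_+\eta_k+L_+\sigma_k,\qquad \sigma_k=s_k-C_+\eta_k .
\end{equation}
By nilpotency, $\eta_k$ is a linear function of $s_{k-1},\dots,s_{k-n_+}$.

\begin{lemma}\label{lem:res}
The following statements hold.
\begin{enumerate}
\item[(a)] The transfer matrix $W=\Phi_+\Phi^{-1}$ is stable, so a network can compute $\sigma=W\rho$.
\item[(b)] If $f_k=C_+A_+^k\eta$ for $k\geq0$ with $\eta\neq0$, then $f\notin\ell_2$ and $\Phi f\in\ell_2$.
\item[(c)] If $(\mathrm C_j)$ holds, there are $N_0$ and $c_0$ such that $\bar\sigma_k=(\sigma_{k-1},\dots,\sigma_{k-N_0})$ satisfies $|\eta_k|_\infty\le c_0|\bar\sigma_k|_1$ for all $s\in\cS_j$ and all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $\tilde u=0$, we have $s=(1-q^{-1})e$. With \eqref{eq:obs} and \eqref{eq:ids}, this gives
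\[
\Phi^{-1}=(1-q^{-1})\big(D+\tilde C(qI-\tilde A)^{-1}L\big)=(1-q^{-1})D+q^{-1}\big(\tilde C-C(qI-A)^{-1}Y\big)L .
\]
The only unstable term has the left factor $C_+(qI-A_+)^{-1}$, and $\Phi_+C_+(qI-A_+)^{-1}=C_+(qI-A_++L_+C_+)^{-1}$ is stable.

(b) If $f_k\to0$, observability gives $A_+^k\eta\to0$, which is impossible. Write $f_k=CA^kx'$. As $A_a$ is nonsingular, there is $\check x_{-1}$ with $\tilde C\check x_{-1}=0$ and $Y\check x_{-1}=x'$. Start \eqref{eq:err} from this state with $s=f$. By \eqref{eq:ids} and induction, $\tilde C\check x_k=0$ and $Y\check x_k=A^{k+1}x'$ for all $k\geq0$, so the output is zero. The output $\Phi f$ from rest differs from it by an exponentially decaying term.

(c) Consider the set of $\eta$ for which the first $N$ terms of $C_+A_+^k\eta$, padded with zeros, lie in $\cS_j$. These sets are closed cones, they decrease with $N$, and their intersection is $\{0\}$. By compactness of the unit sphere, the set equals $\{0\}$ for some $N=N_0$. If $s\in\cS_j$ and $\bar\sigma_k=0$, then \eqref{eq:fir} gives $s_{k-N_0+i}=C_+A_+^i\eta_{k-N_0}$ for $0\le i<N_0$. Hence $\eta_{k-N_0}=0$ and $\eta_k=0$. Now, $\bar\sigma_k$ and $\eta_k$ are fixed linear functions of the preceding $N_0+n_+$ terms of $s$, which range over a finite union of subspaces. On each of these, the kernel of the first function lies in that of the second, and the bound follows.
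\end{proof}

\section{Performance analysis}\label{sec:analysis}
In this section, we present the main results. We first determine when all targets can be realized and then give a small controller that does so. Afterwards, we add a robustness requirement.

\subsection{Achievable responses}
To satisfy \eqref{eq:match} for every $H$, the controller has to invert $\Phi$ without delay. No stable filter can do this if the plant is unstable. A network, however, needs to invert $\Phi$ only on $\cS_p$.

\begin{theorem}\label{th:all}
Let $1\le p\le\tau$.
\begin{enumerate}
\item[(i)] Every target is realized on $\cS_p$ by some controller with finite gain if and only if $(\mathrm C_p)$ holds. In this case, one can use a stabilizing NN controller.
\item[(ii)] Every target is realized on $\cS_p$ by some controller with finite incremental gain if and only if $(\mathrm C_{2p})$ holds. In this case, one can use a feedforward NN controller, which satisfies \eqref{eq:lmi}.
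\item[(iii)] Suppose $2p\geq\tau$. If a controller with incremental gain $\gamma<\infty$ realizes a target on $\cS_p$, then so does a stabilizing linear controller with gain at most $\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with sufficiency. We construct a \emph{decoder}, that is, a network $\rho\mapsto\hat s$ with finite $\ell_2$-gain such that $\hat s=s$ whenever $\rho=\Phi s$ and $s\in\cS_p$. Then $\kappa(\rho)=H\hat s$ satisfies \eqref{eq:match}. In both cases, we set $\sigma=W\rho$ and $\hat s_k=\sigma_k+C_+\hat\eta_k$, and it remains to compute an estimate $\hat\eta_k$ of $\eta_k$.

Under $(\mathrm C_p)$, we take the constants of Lemma~\ref{lem:res}(c) and let
\begin{equation}\label{eq:rec}
\hat\eta_k=\sat\big(A_+\hat\eta_{k-1}+L_+\sigma_{k-1};\;c_0|\bar\sigma_k|_1\big).
\end{equation}
For $s\in\cS_p$, induction shows that the saturation is inactive and $\hat\eta=\eta$. For arbitrary inputs and initial states, $|\hat\eta_k|_\infty\le c_0|\bar\sigma_k|_1$, so the gain is finite. For a constant reference, $\rho$ decays exponentially by \eqref{eq:err}, and so do $\sigma$ and $\hat\eta$, with bounds proportional to the size of the initial state. The same then holds for any feedforward network driven by $(\rho,\hat s)$, and for $\hat x$. Thus every NN controller built in this way is stabilizing.

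Under $(\mathrm C_{2p})$, we apply Lemma~\ref{lem:res}(c) to $s-s'\in\cS_{2p}$, where $s,s'\in\cS_p$. It shows that, on $\cS_p$, $\eta_k=h(\bar\sigma_k)$ for a function $h$ with $|h(a)-h(a')|_\infty\le c_0|a-a'|_1$. The domain of $h$ is a finite union of subspaces, one for each pattern of jump times, and $h$ is linear on each. Let $\Pi_i$ be the orthogonal projections onto them. Following \citet{mcshane}, we define entrywise
\[
\hat\eta_k=\min_i\big(h(\Pi_i\bar\sigma_k)+c_0|\bar\sigma_k-\Pi_i\bar\sigma_k|_1\big).
\]
This is a feedforward network. If $\bar\sigma_k$ lies in the domain of $h$, every term is at least $h(\bar\sigma_k)$ and one term equals it. Hence $\hat\eta=\eta$ on $\cS_p$, and Lemma~\ref{lem:lmi} gives the remaining properties.

For necessity, consider the target with $H=I$. If $(\mathrm C_p)$ fails, Lemma~\ref{lem:res}(b) provides $f\in\cS_p$ with $\Phi f\in\ell_2$ and $f\notin\ell_2$. For $s=f$, a finite gain implies $z\in\ell_2$ and thus $\mu\in\ell_2$, which contradicts $\mu=f$. Next, note that every $f\in\cS_{2p}$ can be written as $f=s-s'$ with $s,s'\in\cS_p$, by assigning its nonzero terms alternately to $s$ and $-s'$. If $(\mathrm C_{2p})$ fails, we split the free response $f$ in this way. Then $\rho-\rho'=\Phi f\in\ell_2$ and $\mu-\mu'=f\notin\ell_2$, so the incremental gain is infinite.

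For (iii), every sequence lies in $\cS_{2p}$. Given $\rho\in\ell_2$, we split $\Phi^{-1}\rho=s-s'$ as above and obtain $\|T\Phi^{-1}\rho\|=\|Ts-Ts'\|\le\gamma\|\rho\|$. Hence $T\Phi^{-1}$ and $H\Phi^{-1}$ are stable, and $\kappa=H\Phi^{-1}$ is the required linear controller.
\end{proof}

For a nondegenerate unstable plant, Lemma~\ref{lem:cond} turns the two conditions into $p<\tau$ and $2p<\tau$. In particular, dwell time two suffices to realize all targets with a stabilizing controller, whereas dwell time three is necessary and sufficient under \eqref{eq:lmi}. For dwell time two, requiring this certificate reduces the realizable targets to those of linear error feedback, regardless of the size of the network.

\begin{remark}
Incremental stability does bring a benefit. If noise or model errors change the residual from $\Phi s$ to $\rho$, then $\|z-Ts\|$ is at most the incremental gain times $\|\rho-\Phi s\|$. The recurrent decoder \eqref{eq:rec} comes with no such guarantee.
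\end{remark}

\begin{remark}
Driving a copy of \eqref{eq:err} with $\hat s$ recovers $\tilde x_k=\hat x_k+\check x_k$ exactly, even at the instant of a jump. Thus, on $\cS_p$, error feedback can also execute any nonlinear state feedback in $\tilde x$ without an estimation transient.
\end{remark}

\subsection{Three neurons per output}
The feedforward decoder above enumerates the patterns of jump times and may be large. A longer dwell time allows for a much smaller one.

\begin{theorem}\label{th:three}
Suppose $p=1$ and $\tau\geq3n_+$. Then every target is realized on $\cS_1$ by a feedforward NN controller with $3n_r$ neurons.
\end{theorem}
\begin{proof}
Let $\sigma=W\rho$ and consider three truncations of the unstable filter $\Phi_+^{-1}$,
\[
\hat s^{(i)}_k=\sigma_k+\sum_{j=1}^{in_+}C_+A_+^{j-1}L_+\sigma_{k-j},\qquad i=0,1,2 .
\]
If $\rho=\Phi s$, then \eqref{eq:fir} gives $\hat s_k^{(i)}=s_k-C_+A_+^{in_+}\eta_{k-in_+}$. The vectors $\eta_k$, $\eta_{k-n_+}$, and $\eta_{k-2n_+}$ depend linearly on three disjoint blocks of $s_{k-1},\dots,s_{k-3n_+}$. At most one block contains a jump. Hence at least two of the three estimates equal $s_k$, and so does their entrywise median $\hat s_k$. The median takes three neurons, since
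\[
\med(a,b,c)=b-w+\relu(c-b+w)-\relu(c-a-w),\qquad w=\relu(b-a).
\]
The network $\kappa(\rho)=H\hat s$ therefore has the stated properties.
\end{proof}

\begin{corollary}\label{cor:mono}
Let $n_r=1$. A controller with finite gain and a monotone response $y$ to the unit step exists if and only if $G$ has no real zero larger than one. In this case, a feedforward NN controller with three neurons tracks a step of any size monotonically and in finite time.
\end{corollary}
\begin{proof}
Write $G=b(\zeta)/a(\zeta)$ with coprime polynomials in $\zeta=q^{-1}$. A finite gain gives $e,\tilde u\in\ell_2$, so $a\cdot(1-\zeta)y=b\tilde u$ holds as an identity of power series for $|\zeta|<1$. If $y$ is monotone, then $(1-\zeta)y$ is positive on $(0,1)$, and $b$ has no root there.

Conversely, factor $b=b_+b_-$, where $b_+$ collects the roots with $|\zeta|\le1$. Since $A_a$ is nonsingular, $b(1)\neq0$, so $b_+$ has no positive root. By a theorem of \citet{poincare}, such a polynomial has a nonzero polynomial multiple $b_+c$ with nonnegative coefficients. We normalize $(b_+c)(1)=1$. Then $\tilde u=(ac/b_-)s$ and $e=(1-b_+c)(1-\zeta)^{-1}s$ define a target with $y=b_+c\,r$, and Theorem~\ref{th:three} applies.
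\end{proof}

This condition on the zeros is the one known for linear two-degree-of-freedom control; see \citet{darbha} for continuous time. The poles impose no further condition.

\begin{remark}
It is essential that the neurons sit at their kinks in steady state. For small steps, an exponentially stabilizing, continuously differentiable controller behaves like its linearization, which is a stabilizing linear controller. A network with $\tanh$ activations therefore inherits the linear bounds on the relative overshoot as the step size tends to zero.
\end{remark}

\subsection{Achievable responses for a given robustness margin}
So far, the gain was only required to be finite. Let $\gamma_0$ be the infimum of the gains of linear controllers, and fix $\gamma>\gamma_0$. We need the full-information Riccati equation of $H_\infty$ control \citep{basar} in the following form. With $z$ and the successor state $\hat x^+$ given by \eqref{eq:obs}, let $V_0=0$ and
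\begin{equation}\label{eq:ric}
V_{J+1}(\hat x)=\max_\rho\min_{\tilde u}\big(|z|^2-\gamma^2|\rho|^2+V_J(\hat x^+)\big).
\end{equation}

\begin{lemma}\label{lem:ric}
The $V_J$ are well-defined quadratic forms that increase to a limit $|\hat x|_X^2$ with $X\succeq0$. There are $R,S\succ0$ and $F_1,F_2,F_3$ such that $\tilde A+\tilde BF_1$ is Schur and
\begin{equation}\label{eq:squares}
|z|^2-\gamma^2|\rho|^2+|\hat x^+|_X^2-|\hat x|_X^2=|\tilde u-F_1\hat x-F_2\rho|_R^2-|\rho-F_3\hat x|_S^2 .
\end{equation}
\end{lemma}
\begin{proof}
Fix a linear law \eqref{eq:ctrl} with gain less than $\gamma$. There are $c,\epsilon>0$ such that, from any $\hat x_0$ and on any horizon, it keeps $\sum(|z_k|^2-\gamma^2|\rho_k|^2)$ at most $c|\hat x_0|^2-\epsilon\sum|\rho_k|^2$. Suppose that $V_0,\dots,V_J$ are well defined and nonnegative. By using the maximizers in \eqref{eq:ric} for $J$ steps, the disturbance makes this sum at least $V_J$, whatever inputs are applied. Playing an arbitrary $\rho$ and then this strategy against the fixed law shows that the inner minimum in \eqref{eq:ric} is at most $c|\hat x|^2-\epsilon|\rho|^2$. Thus it is uniformly strictly concave in $\rho$, and $0\le V_{J+1}\le c|\hat x|^2$. Monotonicity follows from $V_1\geq V_0$. The limit is a fixed point of \eqref{eq:ric}, and completing the squares gives \eqref{eq:squares}. For $\rho=0$ and $\tilde u=F_1\hat x$, this identity implies $z\in\ell_2$. Since $A_L$ is Schur, it follows that $\hat x_k\to0$.
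\end{proof}

The limit of performance is described by the inequalities
\begin{equation}\label{eq:limit}
\sum_{j=0}^k|z_j|^2+|\hat x_{k+1}|_X^2\le\gamma^2\sum_{j=0}^k|\rho_j|^2\qquad\text{for all }k\geq0 .
\end{equation}
For a given reference, $\rho=\Phi s$ does not depend on the controller, while $z$ and $\hat x$ are affine in $\tilde u$. Hence \eqref{eq:limit} is a family of convex quadratic constraints on the response.

\begin{theorem}\label{th:robust}
Let $\gamma>\gamma_0$ and $\epsilon>0$, and let $T$ be a target.
\begin{enumerate}
\item[(i)] Every response of every controller with gain at most $\gamma$ satisfies \eqref{eq:limit}.
\item[(ii)] Suppose that $(\mathrm C_p)$ holds and that $z=Ts$ satisfies \eqref{eq:limit} for all $s\in\cS_p$. Then a stabilizing NN controller with gain at most $\gamma+\epsilon$ realizes $T$ on $\cS_p$. If $(\mathrm C_{2p})$ holds, it can be chosen feedforward.
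\item[(iii)] Suppose that $z=Ts$ satisfies \eqref{eq:limit} for every single jump at $k=0$. Then, for some dwell time $\tau$, a feedforward NN controller with gain at most $\gamma+\epsilon$ realizes $T$ on $\cS_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), we keep $\rho_0,\dots,\rho_k$ and continue $\rho$ for $J$ steps with the maximizers in \eqref{eq:ric}. By causality, $z_0,\dots,z_k$ and $\hat x_{k+1}$ do not change. The additional steps contribute at least $V_J(\hat x_{k+1})$ to $\sum_{j\le k+J}(|z_j|^2-\gamma^2|\rho_j|^2)$, and this sum is nonpositive. Letting $J\to\infty$ gives \eqref{eq:limit}.

For (ii), we write $\tilde u=F_1\hat x+F_2\rho+\omega$. Then $z=\Sigma(\rho,\omega)$ for a stable filter $\Sigma$ with state $\hat x$. The target corresponds to $\omega=Ms$ for a stable filter $M$ with impulse response $(M_j)$. Summing \eqref{eq:squares} shows that \eqref{eq:limit} is equivalent to
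\begin{equation}\label{eq:budget}
\sum_{j=0}^k|\omega_j|_R^2\le\sum_{j=0}^k|\rho_j-F_3\hat x_j|_S^2\qquad\text{for all }k\geq0 .
\end{equation}
We first construct a policy on a finite horizon, then make it time-invariant, and finally turn it into a network.

\emph{Step 1: Finite horizon.} Let $\psi_k(\rho_0,\dots,\rho_k)=(M\Phi^{-1}\rho)_k$, which is a linear function. Define $\omega_k$ recursively as the projection of $\psi_k$, in the norm $|\cdot|_R$, onto the ball
\[
|\omega|_R^2\le\sum_{j\le k}|\rho_j-F_3\hat x_j|_S^2-\sum_{j<k}|\omega_j|_R^2 .
\]
By induction, the right-hand side is nonnegative, and $\omega_k=\pi_k(\rho_0,\dots,\rho_k)$ for a continuous and positively homogeneous function $\pi_k$. This policy has two properties. First, if $\rho=\Phi s$ and $Ts$ satisfies \eqref{eq:limit}, then the projection is never active, so $\pi_k=\psi_k=(Ms)_k$. Second, if we use it for $k<N$ and set $\omega_k=0$ afterwards, then \eqref{eq:budget} holds for every $\rho$, and hence $\|z\|\le\gamma\|\rho\|$.

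\emph{Step 2: Averaging over windows.} Let $\hat s$ be the output of a decoder from the proof of Theorem~\ref{th:all}. For $t\in\mathbb Z$, let $\mathbf 1_t$ denote multiplication by the indicator of $\{t,\dots,t+N-1\}$, and define
\[
\rho^t=\Phi\mathbf 1_t\hat s+\mathbf 1_t(\rho-\Phi\hat s).
\]
This signal vanishes before time $t$, and $\sum_t\rho^t=N\rho$. Let $\omega^t_{t+j}=\pi_j(\rho^t_t,\dots,\rho^t_{t+j})$ for $0\le j<N$, and let $\omega^t$ vanish at all other times. We apply
\begin{equation}\label{eq:avg}
\omega=\frac1N\sum_t\omega^t+(M-M^N)\hat s,
\end{equation}
where the filter $M^N$ has the impulse response $\max(1-j/N,0)M_j$.

Suppose $\rho=\Phi s$ with $s\in\cS_p$. Then $\rho^t=\Phi\mathbf 1_ts$, and $\mathbf 1_ts$, shifted to the origin, lies in $\cS_p$. Step~1 gives $\omega^t=\mathbf 1_tM\mathbf 1_ts$. Two instants at distance $j$ share $\max(N-j,0)$ windows, so $\frac1N\sum_t\omega^t=M^Ns$. Thus $\omega=Ms$, and \eqref{eq:avg} realizes $T$.

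\emph{Step 3: The gain.} Let $\rho$ be arbitrary with $\|\rho\|=1$, which suffices by homogeneity. In this step, implied constants depend neither on $N$ nor on $\rho$. In particular, $\|\hat s\|=O(1)$. We have
\[
\rho^t-\mathbf 1_t\rho=\sum_{j\geq1}\Phi_j\,(q^{-j}\mathbf 1_t-\mathbf 1_tq^{-j})\hat s,
\]
and at most $2j$ windows contain exactly one of two instants at distance $j$. The triangle inequality gives
\[
\Big(\sum_t\|\rho^t\|^2\Big)^{1/2}\le\sqrt N+\|\hat s\|\sum_{j\geq1}\sqrt{2j}\,|\Phi_j|=\sqrt N+O(1).
\]
By Step~1, $z^t=\Sigma(\rho^t,\omega^t)$ satisfies $\|z^t\|\le\gamma\|\rho^t\|$. Let $\alpha_j=(\sum_t|z^t_{t+j}|^2)^{1/2}$. Then $\|\sum_tz^t\|\le\sum_{j\geq0}\alpha_j$ and, by the Cauchy--Schwarz inequality,
\[
\sum_{j<N}\alpha_j\le\sqrt N\Big(\sum_t\|z^t\|^2\Big)^{1/2}\le\gamma N+O(\sqrt N).
\]
From time $t+N$ on, $z^t$ is a free response of the stable cascade of $\Phi$ and $\Sigma$. At that time, the state of $\Phi$ is $O(\|\mathbf 1_t\hat s\|)$. The state of $\Sigma$ is $O(\|z^t\|)$, because $\hat x$ is the output of a stable filter with input $z$. Hence $|z^t_{t+N+j}|=O\big(\theta^j(\|\mathbf 1_t\hat s\|+\|z^t\|)\big)$ for a fixed $\theta\in(0,1)$, and $\sum_{j\geq N}\alpha_j=O(\sqrt N)$. Finally, the $\ell_2$-gain of $M-M^N$ is at most $\frac1N\sum_jj|M_j|$. By linearity of $\Sigma$,
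\[
\|z\|=\Big\|\frac1N\sum_tz^t+\Sigma\big(0,(M-M^N)\hat s\big)\Big\|\le\gamma+O(N^{-1/2}).
\]
We fix $N$ such that this is at most $\gamma+\epsilon/2$.

\emph{Step 4: The network.} The scalar functions computed by memoryless feedforward networks form a vector lattice. On the sphere $|a|_1=1$, this lattice separates points and contains the constants. By the Stone--Weierstrass theorem and homogeneity, for every $\delta>0$ there are such networks $g_j$ with $|g_j(a)-\pi_j(a)|_\infty\le\delta|a|_1$ for all $a$. We replace $\pi_j$ by
\[
\tilde\pi_j(a)=g_j(a)+\sat\big(\psi_j(a)-g_j(a);\;\delta|a|_1\big).
\]
Then $|\tilde\pi_j(a)-\pi_j(a)|_\infty\le2\delta|a|_1$, and $\tilde\pi_j=\psi_j$ wherever $\pi_j=\psi_j$. Thus $T$ is still realized exactly. At time $k$, the arguments of $\tilde\pi_j$ in \eqref{eq:avg} are
\[
\rho^{k-j}_{k-i}=\rho_{k-i}-\sum_{l>j-i}\Phi_l\,\hat s_{k-i-l},\qquad 0\le i\le j<N .
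\]
These are outputs of finitely many stable filters with input $(\rho,\hat s)$. Consequently, the gain is at most $\gamma+\epsilon$ for small $\delta$, and $\omega$ is the output of a feedforward network driven by $(\rho,\hat s)$. So is $\mu=(F_1-F)\hat x+F_2\rho+\omega$, where $\hat x$ is computed by a copy of $\Sigma$. This is an NN controller of the form \eqref{eq:ctrl}. It is stabilizing by the proof of Theorem~\ref{th:all}, and it is feedforward if the decoder is.

For (iii), we repeat the construction with the decoder of Theorem~\ref{th:three}, which does not depend on $\tau$, and then set $\tau=\max(N,3n_+)$. Each $\mathbf 1_ts$ contains at most one jump, so Step~2 needs \eqref{eq:limit} only for single jumps. By time invariance, it suffices to assume it for jumps at $k=0$.
\end{proof}

\subsection{Optimal step responses}
For single-output plants, we can drop the restriction to linear targets and compare NN controllers with arbitrary ones. Let $\mathcal K_\gamma$ be the convex set of plant trajectories $z$ for the unit step reference that satisfy \eqref{eq:limit}.

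\begin{corollary}\label{cor:step}
Let $n_r=1$ and $\gamma>\gamma_0$. The set $\mathcal K_\gamma$ contains the unit step response of every controller with gain at most $\gamma$. The unit step responses of feedforward NN controllers with gain at most $\gamma$ are $\ell_2$-dense in $\mathcal K_\gamma$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{th:robust}(i). If $z\in\mathcal K_\gamma$, then $z\in\ell_2$ by \eqref{eq:limit}, and hence $\omega\in\ell_2$. Setting $\omega_k=0$ for $k\geq J$ preserves \eqref{eq:budget} and changes $z$ arbitrarily little for large $J$. The truncated sequence is the impulse response of a stable filter $M$, and thus defines a target. Since \eqref{eq:limit} is invariant under scaling by any real number, Theorem~\ref{th:robust}(iii) realizes this target by a feedforward network $\kappa_\epsilon$ with gain at most $\gamma+\epsilon$. Let $\kappa'$ be linear with gain $\gamma'<\gamma$. As $z$ is affine in $\kappa$, the network $(1-\theta)\kappa_\epsilon+\theta\kappa'$ with $\theta=\epsilon/(\gamma-\gamma'+\epsilon)$ has gain at most $\gamma$. Its step response tends to that of the target as $\epsilon\to0$.
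\end{proof}

Take any convex, $\ell_2$-continuous cost of the step response, such as the overshoot or the squared error. Its infimum over all controllers with gain at most $\gamma$ equals its infimum over $\mathcal K_\gamma$. This is the limit, as $J\to\infty$, of convex programs with the variables $\omega_0,\dots,\omega_{J-1}$ and the first $J$ constraints in \eqref{eq:limit}. No reset, switching, or time-varying controller does better, and controllers that satisfy \eqref{eq:lmi} come arbitrarily close.

\section{Example}\label{sec:example}
In this section, we apply the results to the plant $x_{k+1}=\lambda x_k+u_k$, $y_k=x_k$. The target is the fastest possible response $y_k=r_{k-1}$, that is, $e=s$.

For $\lambda>1$, the unit step response under any stabilizing linear error feedback satisfies $\sum_ke_k\lambda^{-k}=0$. Since $e_0=1$, the overshoot is at least $\lambda-1$, which is $100\,\%$ for $\lambda=2$. We choose $D=1$ and a deadbeat observer, so that
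\[
\rho=(1-\lambda q^{-1})(1-q^{-1})e+q^{-1}\tilde u,\qquad \Phi=1-\lambda q^{-1}.
\]
A PI controller with the median decoder of Theorem~\ref{th:three} reads
\begin{equation}\label{eq:example}
\tilde u_k=(1+\lambda)e_k-\lambda e_{k-1}-\lambda\hat s_k,\qquad
\hat s_k=\rho_k+\lambda\med(0,\;\rho_{k-1},\;\rho_{k-1}+\lambda\rho_{k-2}).
\end{equation}
Substitution gives $e_k=\rho_k+\lambda\hat s_{k-1}$. For a constant reference, the error therefore vanishes in finite time from every initial state. For dwell time three, $\hat s=s$ and $y_k=r_{k-1}$. For dwell time two, we have $|s_k|\le|\rho_k|$, and the recurrent decoder $\hat s_k=\sat(\rho_k+\lambda\hat s_{k-1};|\rho_k|)$ gives the same response. By Theorem~\ref{th:all}(iii), no controller with finite incremental gain does so.

Stable plants benefit as well, in terms of robustness. For $|\lambda|<1$, a linear controller can realize the target, but then $e=(1-\lambda q^{-1})^{-1}\rho$ and the gain is at least $1/(1-|\lambda|)$. For \eqref{eq:example}, we find $\|\hat s\|\le2\|\rho\|$, $\|e\|\le3\|\rho\|$, and $\|\tilde u\|\le11\|\rho\|$, so the gain stays below $12$. For the same response, the ratio of the two margins is thus unbounded as $|\lambda|\to1$.

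Finally, we evaluate the exact limit for $\lambda=0$ with normalized coprime factors. These are given by $L=-\begin{bmatrix}1&1\end{bmatrix}^\top$ and $D=\varphi=(1+\sqrt5)/2$. With $\hat e=\tilde C\hat x$, the observer reduces to $\hat e_{k+1}=\hat e_k-\tilde u_k+\rho_k$, $e_k=\hat e_k+\varphi\rho_k$. The controller $\tilde u=e/\varphi$ shows that $\gamma_0\le\sqrt{1+\varphi^2}\approx1.90$. The limit of \eqref{eq:ric} is $X\hat e^2$, where $X>0$ solves
\[
X=1+\beta+\frac{(\varphi+\beta)^2}{\gamma^2-\varphi^2-\beta},\qquad \beta=\frac{X}{1+X}.
\]
For the unit step, the target has $z_0=(1,1)$ and $z_k=0$ afterwards, with $\rho_k=\varphi^{-2k-1}$ and $\hat e_{k+1}=-\varphi^{-2k-2}$. The most restrictive inequality in \eqref{eq:limit} is the one for $k=0$, namely $\gamma^2\geq2\varphi^2+X/\varphi^2$. Equality holds at $X\approx3.58$ and $\gamma\approx2.57$. By Theorem~\ref{th:robust}, no controller produces this step response with a smaller gain, and NN controllers approach this value. The only linear controller with this response is $\tilde u=e$, and its gain is $\sqrt{10}\approx3.16$.

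\section{Conclusion}\label{sec:conclusion}
We characterized when error feedback can reproduce the nominal responses of all linear two-degree-of-freedom designs to piecewise constant references. For nondegenerate unstable plants, the least dwell time is two for stabilizing NN controllers and three for those that satisfy the global LMI. With a dwell time of three samples per unstable pole, three neurons per output are enough. Under a bound on the gain, the responses of all controllers obey convex inequalities, and NN controllers attain the targets that obey them with an arbitrarily small loss of margin, provided that $(\mathrm C_p)$ holds.

We have not bounded the size of the networks in Theorem~\ref{th:robust}, and that theorem constrains the gain but not the incremental gain. Small networks with a nearly optimal margin, and the exact trade-off for a prescribed incremental gain, remain open.

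\end{document}
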